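# The effect of an estimated scatter matrix on the affine-equivariant spatial median in fixed and growing dimension

Claude

*Autonomous unpublished manuscript*

## Summary

Rublík & Somorčík (2011) proved that the spatial medians computed with an estimated and with the population norming matrix differ by $o_P(n^{-1/2})$. They assumed a fixed dimension, directional symmetry, a locally bounded density and a root-$n$ consistent matrix. Here their theorem is strengthened to a finite-sample inequality. For every fixed directionally symmetric distribution not concentrated on a line, the difference is $O_P(n^{-1/2}\delta_n)$ whenever the relative operator-norm error $\delta_n$ of the matrix is bounded in probability. No density or moment is needed, and the matrix may depend on the data arbitrarily. If the population scatter matrix is Tyler's, the bound holds in units of a radial quantile with no restriction on the dimension. An example attains its order. In fixed dimension we also obtain necessary and sufficient symmetry conditions for the equivalence, given a finite inverse moment. Under directional symmetry and a small-ball condition we find the leading term of the difference.

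*Key words:* affine-equivariant spatial median; directional symmetry; finite-sample bound; high dimension; Tyler matrix.

## 1. Introduction

A spatial median of points $X_1,\dots,X_n\in\mathbb R^d$ minimizes the total Euclidean distance to them. It is a robust estimate of location, but it depends on the coordinate system: changing the unit of one variable can alter the estimated location of all the others.

The usual remedy, which goes back to Rao (1988), is to measure distances in the norm given by the inverse $W$ of a scatter matrix. Denote the resulting median by $\hat\theta_n(W)$. In applications $W$ is replaced by an estimate $W_n$, and one must know how far this moves the median. Theorem 1 of Rublík & Somorčík (2011) states that

$$\hat\theta_n(W_n)=\hat\theta_n(W)+o_P(n^{-1/2}).\tag{1}$$

It assumes that $d$ is fixed, that the distribution is directionally symmetric with a locally bounded density, and that $W_n$ is both strongly and root-$n$ consistent.

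We prove a finite-sample inequality that is uniform in the norming matrix. Let $\delta_n$ be the relative operator-norm error of $W_n$, and suppose that $\delta_n=O_P(1)$. For any fixed directionally symmetric distribution not concentrated on a line, the inequality gives

$$\hat\theta_n(W_n)=\hat\theta_n(W)+O_P(n^{-1/2}\delta_n).\tag{2}$$

Thus (1) needs neither a density nor a rate for the consistent estimate $W_n$, and under the original assumptions its remainder is $O_P(n^{-1})$. The dimension enters our inequality only through a measure of anisotropy, which equals one when $W^{-1}$ is the matrix of Tyler (1987).

The other closest result is due to Möttönen, Nordhausen & Oja (2010), and is restated in the review by Möttönen *et al.* (2024). It gives the same limit law for the two medians under symmetry, a density bounded and continuous near the centre, and root-$n$ consistency of $W_n$. Nevalainen, Larocque & Oja (2007) consider elliptical distributions. Chakraborty, Chaudhuri & Oja (1998) and Hettmansperger & Randles (2002) study particular standardizations. The principle that symmetry removes the first-order effect of a consistent scatter estimate is classical; see Lopuhaä (1992) for a class of M-estimators that excludes the spatial median.

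In high dimension, Li & Xu (2022) and Minsker & Strawn (2023) treat a fixed norm, and Feng, Zou & Wang (2016) estimate a diagonal matrix. Yan, Feng & Zhang (2025) estimate a full matrix and give a Bahadur representation in the maximum norm. They use a specific estimator, ellipticity, a sparse precision matrix and $\ln d=o(n^{1/3})$. Our bound is in the Mahalanobis norm and needs none of these four restrictions.

Section 2 contains the inequality, its consequences, the exact symmetry conditions for (1) and the leading term in (2). Section 3 gives an application to the multi-sample location problem, and Section 4 gives a lower bound. The proofs are in the Appendix.

## 2. Finite-sample and asymptotic properties of the modified spatial median

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^d$, where $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrices $V$, $W$ and $W_n$ are always symmetric and positive-definite. Put $\|x\|_V:=(x^\top Vx)^{1/2}$, and let $\hat\theta_n(V)$ be any minimizer of $y\mapsto\sum_i\|X_i-y\|_V$. Define

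$$U(x):=\frac{x}{\|x\|},\qquad P(x):=\frac{I_d-U(x)U(x)^\top}{\|x\|},\qquad U(0):=0,\quad P(0):=0.$$

Fix a non-random $W$ and a point $\mu$, and set

$$Y_i:=W^{1/2}(X_i-\mu),\qquad R_i:=\|Y_i\|,\qquad U_i:=U(Y_i).$$

The median does not change when $V$ is multiplied by a positive scalar. We therefore compare $V$ with $W$ by means of

$$A(V):=\frac{W^{-1/2}VW^{-1/2}}{\lambda_{\min}(W^{-1/2}VW^{-1/2})}-I_d,\qquad \delta(V):=\|A(V)\|.$$

The distribution enters through three quantities:

$$\kappa:=\max\{1,\ d\,\|\mathrm E(U_1U_1^\top)\|\},\qquad \gamma(r):=\lambda_{\min}\Big(\mathrm E\Big\{\frac{r}{R_1+r}(I_d-U_1U_1^\top)\Big\}\Big),$$

$$b(V):=\mathrm E\big[\{1+U_1^\top A(V)U_1\}^{-1/2}U_1\big].$$

They measure anisotropy, curvature at scale $r$, and asymmetry, respectively. All three are finite for every distribution.

**Assumption 1.** $\mathrm E(U_1)=0$.

This is the equation defining the population median in the norm $\|\cdot\|_W$. It holds whenever $\mu$ is such a median and is not an atom. The main result needs nothing more.

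**Theorem 1.** *For each $K\ge1$ there is a constant $C$, depending on $K$ only, with the following property. Suppose that Assumption 1 holds, let $r>0$ and $t\ge1$, and put $\varepsilon:=\{(\kappa+t)/n\}^{1/2}$. Then, with probability at least $1-e^{-t}$,*

$$\|\hat\theta_n(V)-\hat\theta_n(W)\|_W\le\frac{Cr}{\gamma(r)}\big\{\varepsilon\,\delta(V)+\|b(V)\|\big\}\tag{3}$$

*simultaneously for all $V$ such that $\delta(V)\le K$ and $C\{\varepsilon+\|b(V)\|\}\le\gamma(r)$.*

Because (3) is uniform in $V$, it applies to any random matrix $W_n$, whatever its dependence on the sample. Put $\delta_n:=\delta(W_n)$. For random $a_n\ge0$, the symbols $O_P(a_n)$ and $o_P(a_n)$ denote terms with norm at most $a_nO_P(1)$ and $a_no_P(1)$. Unless stated otherwise, $d$, $W$ and the distribution are fixed as $n\to\infty$.

**Assumption 2.** $X$ is directionally symmetric about $\mu$: the vectors $U(X-\mu)$ and $-U(X-\mu)$ have the same distribution.

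**Assumption 3.** The distribution of $X$ is not concentrated on a line.

Assumption 2 is equivalent to symmetry of the law of $U_1$. It implies Assumption 1 and $b(V)=0$ for all $V$.

**Theorem 2.** *Suppose that Assumption 2 holds and $\delta_n=O_P(1)$.*

(I) *Under Assumption 3, relation (2) holds. In particular, (1) holds whenever $W_n\to W$ in probability.*

(II) *Let $d$, $W$, $\mu$ and the distribution depend on $n$ in any way such that $\mathrm E(U_1U_1^\top)=I_d/d$. If $\Pr(R_1\le r_n)\ge3/4$, then*

$$\|\hat\theta_n(W_n)-\hat\theta_n(W)\|_W=O_P(r_nn^{-1/2}\delta_n).$$

*If also $r_n\mathrm E(1/R_1)=O(1)$, then*

$$\|\hat\theta_n(W_n)-\hat\theta_n(W)\|_W=O_P(\delta_n)\,\|\hat\theta_n(W)-\mu\|_W.\tag{4}$$

The equation in (II) says that $W^{-1}$ is, up to scale, the Tyler matrix about $\mu$. With $r_n$ the upper quartile of $R_1$, the additional condition holds for normal distributions and for $t$ distributions with fixed degrees of freedom, including the Cauchy.

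As an illustration, let $X$ be elliptical, and let $W_n^{-1}$ be Tyler's estimator computed from the differences $X_{2i}-X_{2i-1}$. Then $\hat\theta_n(W_n)$ is affine-equivariant. Lau & Ramachandran (2025, theorem 1.1) show that Tyler's estimator from $m\ge c_1d/\epsilon^2$ centred elliptical observations has, up to scale, relative operator-norm error at most $\epsilon$ with probability at least $1-e^{-c_2m\epsilon^2}$. Here $\epsilon\le c_3$, and the $c_j$ are positive absolute constants. Hence, for $d=o(n)$, the factor in (4) is $O_P\{(d/n)^{1/2}\}$, with no structural condition on $W$.

We return to fixed dimension and ask how much symmetry (1) requires.

**Assumption 4.** $\mathrm E(1/R_1)<\infty$.

Under Assumptions 3 and 4 define

$$D_1:=\mathrm E\{P(Y_1)\},\qquad D_2:=\mathrm E(U_1U_1^\top),\qquad B:=W^{-1/2}D_1^{-1}D_2D_1^{-1}W^{-1/2}.$$

**Theorem 3.** *Suppose that Assumptions 1, 3 and 4 hold.*

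(I) *If $\delta_n=o_P(1)$, then*

$$\hat\theta_n(W_n)-\hat\theta_n(W)=W^{-1/2}D_1^{-1}b(W_n)+o_P\big(n^{-1/2}+\|b(W_n)\|\big).$$

*Thus (1) holds if and only if $b(W_n)=o_P(n^{-1/2})$, and in that case $n^{1/2}\{\hat\theta_n(W_n)-\mu\}\to\mathrm N_d(0,B)$ in distribution.*

(II) *Suppose that $U_1$ has a non-zero joint moment of odd order, and let $2k+1$ be the lowest such order. Let $0<\epsilon_n\to0$ be non-random. Then (1) holds for all sequences $W_n$ with $\delta_n=O_P(\epsilon_n)$ if and only if $n^{1/2}\epsilon_n^k\to0$.*

(III) *Relation (1) holds for all sequences $W_n$ with $\delta_n=o_P(1)$ if and only if Assumption 2 holds.*

For the class of root-$n$ consistent matrices, the exact requirement is therefore that the third moments of $U_1$ vanish. This is strictly weaker than directional symmetry. Indeed every $k\ge1$ occurs in the plane, where one may give the angle of $U_1$ the density $[1+\cos\{(2k+1)\phi\}]/(2\pi)$.

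The next condition implies Assumption 4, and holds if $X$ has a bounded density near $\mu$.

**Assumption 5.** $\Pr(R_1\le r)=O(r^2)$ as $r\to0$.

For a symmetric matrix $A$ define

$$M(A):=\mathrm E\big[\{(U_1^\top AU_1)I_d+2U_1U_1^\top A\}P(Y_1)\big],\qquad \psi_A(u):=(u^\top Au)u-M(A)D_1^{-1}u.$$

With $\hat Y_i:=W_n^{1/2}\{X_i-\hat\theta_n(W_n)\}$, the covariance estimate of Rublík & Somorčík (2011) is

$$\hat B_n:=W_n^{-1/2}\hat D_1^{-1}\hat D_2\hat D_1^{-1}W_n^{-1/2},\quad \hat D_1:=\frac1n\sum_iP(\hat Y_i),\quad \hat D_2:=\frac1n\sum_iU(\hat Y_i)U(\hat Y_i)^\top.\tag{5}$$

**Theorem 4.** *Suppose that Assumptions 2, 3 and 5 hold and $\delta_n=o_P(1)$. Then $\hat B_n=B+o_P(1)$, and*

$$\hat\theta_n(W_n)-\hat\theta_n(W)=-\frac1{2n}W^{-1/2}D_1^{-1}\sum_{i=1}^n\psi_{A(W_n)}(U_i)+o_P(n^{-1/2}\delta_n).\tag{6}$$

The first assertion includes $d=2$, where Rublík & Somorčík (2011) need two further conditions on leave-one-out versions of $W_n$.

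Expansion (6) shows that the order $n^{-1}$ cannot be improved. If $Y_1$ is spherical, the identity $\mathrm E\{(U_1^\top AU_1)U_1U_1^\top\}=\{\mathrm{tr}(A)I_d+2A\}/\{d(d+2)\}$ gives

$$\psi_A(u)=(u^\top Au)u-\frac{\mathrm{tr}(A)u+2Au}{d+2},\qquad \mathrm E\|\psi_A(U_1)\|^2=\frac{2\|A-\mathrm{tr}(A)I_d/d\|_F^2}{(d+2)^2}.$$

Let $X$ be normal with covariance matrix $W^{-1}$, and let $W_n^{-1}$ be the sample covariance matrix. Up to a multiple of $I_d$ and an $o_P(1)$ term, $n^{1/2}A(W_n)$ equals $-n^{-1/2}\sum_i(Y_iY_i^\top-I_d)$. These summands are even and $\psi_A$ is odd, so the corresponding sums have independent normal limits. By (6), $n\{\hat\theta_n(W_n)-\hat\theta_n(W)\}$ converges in distribution to a normal mixture that is almost surely non-zero.

## 3. Consequences for multi-sample location tests

Consider $q$ independent samples, the $a$th consisting of $n_a$ copies of $X-\mu+\mu_a$. Put $n:=\sum_an_a$, and suppose that $n_a/n\to p_a>0$. The hypothesis to be tested is $\mu_1=\dots=\mu_q$.

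Let $\hat\eta_a$ and $\hat B_{(a)}$ be the modified median and the estimate (5) of the $a$th sample, computed with a common matrix $W_n$. Put $\bar\eta:=\sum_an_a\hat\eta_a/n$, $\hat B:=\sum_an_a\hat B_{(a)}/n$ and

$$T:=\sum_{a=1}^qn_a(\hat\eta_a-\bar\eta)^\top\hat B^{-1}(\hat\eta_a-\bar\eta).$$

This is the statistic $A_1$ of Rublík & Somorčík (2011), except that $B$ is estimated within the samples.

**Theorem 5.** *Suppose that Assumptions 2, 3 and 5 hold, $D_2$ is non-singular and $\delta_n=o_P(1)$. Let $\mu_a=\mu+n^{-1/2}h_a$, where $\sum_ap_ah_a=0$. Then $T$ converges in distribution to $\chi^2_{(q-1)d}$ with non-centrality parameter $\sum_ap_ah_a^\top B^{-1}h_a$.*

Under these conditions, a slowly converging scatter estimate gives the same asymptotic level and local power as the population matrix.

## 4. An example

The following distributions show that the factor $(\kappa/n)^{1/2}\delta(V)$ in (3) has the correct order. Let $1\le\kappa\le d/2$ and $a:=(\kappa/d)^{1/2}$. With $\mathbf e_j$ denoting the coordinate vectors, put

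$$X_i:=a\xi_i\mathbf e_1+(1-a^2)^{1/2}\xi_i'\mathbf e_{J_i}.$$

Here $\xi_i$ and $\xi_i'$ are uniform on $\{-1,1\}$, $J_i$ is uniform on $\{2,\dots,d\}$, and all are independent. Take $\mu=0$ and $W=I_d$. Then Assumption 2 holds, $\kappa$ has the meaning given in Section 2, and $\gamma(1)=(1-a^2)/2\ge1/4$. For $0<\delta\le1$ define

$$N_j:=\sum_{i:\,J_i=j}\xi_i,\qquad W_n:=I_d+\delta\sum_{j\ge2:\,N_j>0}\mathbf e_j\mathbf e_j^\top,$$

so that $\delta(W_n)\le\delta$.

**Theorem 6.** *In this example let $d\to\infty$ with $d\le n$, and let $\kappa$ and $\delta$ vary arbitrarily in their ranges. Then $\|\hat\theta_n(W)\|=O_P(n^{-1/2})$, and there is an absolute constant $c>0$ such that*

$$\Pr\big\{\|\hat\theta_n(W_n)-\hat\theta_n(W)\|\ge c\,\delta(\kappa/n)^{1/2}\big\}\to1.$$

When $\kappa=o(n)$, this matches (3) with $r=1$ and fixed $t$. The choice $\kappa=1$ shows that the factor $\delta_n$ in (4) cannot be reduced. If $\delta\to0$ and $\delta\kappa^{1/2}\to\infty$, then $W_n$ is consistent in operator norm, yet the error of $\hat\theta_n(W_n)$ is of larger order than that of $\hat\theta_n(W)$.

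## 5. Discussion

Under the conditions of Theorem 2, the cost of estimating the norming matrix is at most proportional to its relative error. In fixed dimension the choice of $W$ affects only the constant. In growing dimension it affects the worst-case order through $\kappa$, and the Tyler matrix gives the smallest possible value of $\kappa$.

The high-dimensional statements concern the Mahalanobis norm, and do not by themselves give coordinatewise approximations. Theorems 3–5 are restricted to fixed dimension. No attempt has been made to optimize the constants.

## Appendix: Proofs of the theorems

Write $A:=A(V)$, $\delta:=\|A\|$ and $H:=I_d+A$. The matrix $A$ is positive-semidefinite. The vectors

$$\theta:=W^{1/2}\{\hat\theta_n(W)-\mu\},\qquad \eta:=W^{1/2}\{\hat\theta_n(V)-\mu\}$$

minimize $\sum_i\|Y_i-y\|$ and $\sum_i\|Y_i-y\|_H$, respectively. Our task is to bound $w:=\eta-\theta$. We assume that $\delta\le K$, and write $\lesssim$ for an inequality up to a factor depending on $K$ only.

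Call $u$ a *sign* of $x$ if $\|u\|\le1$ and $x=\|x\|u$. The signs of $x$ are the subgradients of the Euclidean norm at $x$, and $U(x)$ is always one of them.

### Proof of Theorem 1

Lemmas 1–3 give a deterministic bound for $w$ that involves no inverse distances. Lemma 4 controls the empirical process appearing in that bound. Lemma 1 is standard; compare Dunkl & Williams (1964) and Chaudhuri (1992).

**Lemma 1.** *Let $u$ and $v$ be signs of $x$ and $y$.*

(I) $(u-v)^\top(x-y)=(\|x\|+\|y\|)(1-u^\top v)\ge\frac12(\|x\|+\|y\|)\|u-v\|^2$.

(II) $x-y=(\|x\|-\|y\|)u+\|y\|(u-v)$.

(III) *If $x\ne0$ and $\rho:=\|x-y\|/\|x\|$, then $\|u-v\|\le2\min(1,\rho)$ and $\|u-v-P(x)(x-y)\|\lesssim\rho\min(1,\rho)$.*

*Proof.* For (I) and (II), substitute $x=\|x\|u$ and $y=\|y\|v$. The first bound in (III) follows from (I) and the Cauchy–Schwarz inequality, and it implies the second when $\rho>1/2$. For $\rho\le1/2$ use Taylor's formula: the derivative of $U$ is $P$, and its second derivative at $z$ has norm $\lesssim\|z\|^{-2}$. □

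On the closed unit ball define

$$\varphi(u):=(1+u^\top Au)^{-1/2},\qquad \ell(u):=\{\varphi(u)-1\}u,\qquad g(u):=\varphi(u)Hu,$$

and put $h(u):=g(u)-u=H\ell(u)+Au$.

**Lemma 2.**

(I) *The subgradients of $\|\cdot\|_H$ at $x$ are the vectors $g(u)$ with $u$ a sign of $x$. If $u$ and $v$ are signs of $x$ and $y$, then $\|y\|\,\|u-v\|^2\lesssim\{g(u)-g(v)\}^\top(x-y)$.*

(II) *The maps $h$ and $\ell$ have Lipschitz constants $\lesssim\delta$. The map $u\mapsto\ell(u)+\frac12(u^\top Au)u$ has Lipschitz constant $\lesssim\delta^2$.*

(III) *If $\|z\|=1$ and $\|u\|\le1$, then $|z^\top\{h(u)-h(z)\}|\lesssim\delta(1-z^\top u)$.*

*Proof.* (I) The map $\Phi(u):=\varphi(u)H^{1/2}u$ satisfies $1-\|\Phi(u)\|^2=\varphi(u)^2(1-\|u\|^2)$. It is a bijection of the unit ball, with inverse

$$z\mapsto\{1-z^\top(I_d-H^{-1})z\}^{-1/2}H^{-1/2}z.$$

The expression in braces is at least $1/(1+K)$, so the inverse has Lipschitz constant $\lesssim1$. Also $\Phi(U(x))=U(H^{1/2}x)$. Thus $\Phi$ maps the signs of $x$ onto the signs of $H^{1/2}x$. Since $g=H^{1/2}\Phi$, the first claim follows. The second follows from Lemma 1(I) applied to $H^{1/2}x$ and $H^{1/2}y$, together with the Lipschitz bound for $\Phi^{-1}$.

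(II) The quantities $\varphi-1$, $\nabla\varphi=-\varphi^3Au$ and $\nabla^2\varphi=-\varphi^3A+3\varphi^5Auu^\top A$ all have norm $\lesssim\delta$. Hence so do the first two derivatives of $\ell$ and $h$. The last map equals $f(u^\top Au)u$, where $f(s):=(1+s)^{-1/2}-1+s/2$. The claim for it follows from $|f(s)|\le s^2$ and $|f'(s)|\le s$ for $s\ge0$.

(III) The derivative of $h$ at $z$ is $h'(z)=\varphi(z)H-I_d-\varphi(z)^3Hzz^\top A$. Since $z^\top Hz=\varphi(z)^{-2}$, we get $z^\top h'(z)=\{\varphi(z)-1\}z^\top$. By Taylor's formula, the quantity in question is $\lesssim\delta(1-z^\top u)+\delta\|u-z\|^2$. Finally, $\|u-z\|^2\le2(1-z^\top u)$. □

By Lemma 2(I), there are signs $u_i$ of $Y_i-\theta$ and $v_i$ of $Y_i-\eta$ such that

$$\sum_iu_i=0,\qquad\sum_ig(v_i)=0.\tag{7}$$

Put $\omega_i:=r/(R_i+r)$ and

$$S:=\sum_iU_i,\qquad\Delta:=\sum_i\ell(U_i),\qquad\Gamma:=\lambda_{\min}\Big\{\sum_i\omega_i(I_d-U_iU_i^\top)\Big\}.$$

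**Lemma 3.** *Let $Y_1,\dots,Y_n$ be any points for which $\Gamma>0$.*

(I) *If $\|S\|\le\Gamma/4$, then $\|\theta\|\le4r\|S\|/\Gamma\le r$.*

(II) *There is $c_0>0$, depending on $K$ only, such that $\|S\|+\|\Delta\|\le c_0\Gamma$ implies $\|w\|\lesssim r(\|\Delta\|+\delta\|S\|)/\Gamma$.*

*Proof.* Put $\alpha_i:=\|Y_i-\theta\|$ and $\beta_i:=\|Y_i-\eta\|$. Let $e_i:=1-U_i^\top u_i$ if $Y_i\ne0$, and $e_i:=\|u_i\|^2$ otherwise. In both cases $\|u_i-U_i\|^2\le2e_i$. We first show that the $u_i$ can be chosen so that

$$\sum_ie_i\le\|S\|,\qquad\sum_i\alpha_ie_i\le\|S\|\,\|\theta\|.\tag{8}$$

If $\theta\ne0$, then $e_i=1-U_i^\top u_i$ for every $i$. Lemma 1(I) and (7) give $\sum_i(R_i+\alpha_i)e_i=S^\top\theta$, and (8) follows because $R_i+\alpha_i\ge\|\theta\|$.

If $\theta=0$, then $e_i=0$ unless $Y_i=0$, so (8) is trivial when no $Y_i$ vanishes. If $N\ge1$ of them vanish, replace the corresponding $u_i$ by their average $-S/N$. This preserves (7), shows that $\|S\|\le N$, and gives $\sum_ie_i=\|S\|^2/N\le\|S\|$.

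(I) For any $y$, the number $y^\top(I_d-U_iU_i^\top)y$ is the squared distance from $y$ to the span of $U_i$. Lemma 1(II) gives $\theta=(R_i-\alpha_i)U_i+\alpha_i(U_i-u_i)$. Since $\omega_i\alpha_i\le r+\|\theta\|$, we obtain from (8)

$$\Gamma\|\theta\|^2\le2\sum_i\omega_i\alpha_i^2e_i\le2(r+\|\theta\|)\|S\|\,\|\theta\|.$$

This proves (I).

(II) Take $c_0\le1/8$, and put

$$Q:=\sum_i\beta_i\|u_i-v_i\|^2,\qquad m:=(\|\Delta\|+\delta\|S\|)/\Gamma.$$

We bound $Q$ from below and from above. By Lemma 1(II), $w=(\alpha_i-\beta_i)u_i+\beta_i(u_i-v_i)$, and $|\alpha_i-\beta_i|\le\|w\|$. Hence

$$w=(\alpha_i-\beta_i)U_i+z_i,\qquad\|z_i\|\le(2e_i)^{1/2}\|w\|+\beta_i\|u_i-v_i\|.\tag{9}$$

By (I), $\omega_i\beta_i\le r+\|\eta\|\le2r+\|w\|$. Therefore

$$\Gamma\|w\|^2\le\sum_i\omega_i\|z_i\|^2\le4\|S\|\,\|w\|^2+2(2r+\|w\|)Q.$$

As $\|S\|\le\Gamma/8$, this yields

$$\Gamma\|w\|^2\le4(2r+\|w\|)Q.\tag{10}$$

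In the other direction, Lemma 2(I) and (7) give

$$Q\lesssim w^\top\sum_i\{g(u_i)-g(v_i)\}=w^\top\sum_ih(u_i)=w^\top(H\Delta+AS)+\sum_iw^\top\{h(u_i)-h(U_i)\}.$$

In the last sum, split $w$ as in (9). Apply Lemma 2(III) to the part along $U_i$, which vanishes if $U_i=0$, and Lemma 2(II) to $z_i$. This gives

$$|w^\top\{h(u_i)-h(U_i)\}|\lesssim\delta\|w\|e_i+\delta\beta_ie_i^{1/2}\|u_i-v_i\|.$$

By (8), $\sum_i\beta_ie_i\le\|S\|(\|\theta\|+\|w\|)$. The Cauchy–Schwarz inequality now shows that

$$Q\lesssim m\Gamma\|w\|+\delta\{Q\|S\|(\|\theta\|+\|w\|)\}^{1/2}.$$

Solving for $Q$, and using (I) and $\delta\le K$, we find

$$Q\lesssim m\Gamma\|w\|+\delta^2\|S\|(\|\theta\|+\|w\|)\lesssim m\Gamma(\|w\|+rm).\tag{11}$$

If $\|w\|\le rm$, there is nothing to prove. Otherwise (10) and (11) give $\|w\|\le C_1m(2r+\|w\|)$, where $C_1$ depends on $K$ only. Since $m\le Kc_0$, choosing $c_0\le1/(2KC_1)$ yields $\|w\|\le4C_1rm$. □

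We use three standard inequalities; see Boucheron, Lugosi & Massart (2013, chapters 2, 6 and 11). The $\xi_i$ are independent, uniform on $\{-1,1\}$, and independent of the data.

- *Symmetrization.* For a separable class of uniformly bounded functions $\phi$, we have $\mathrm E\sup_\phi\sum_i\{\phi(U_i)-\mathrm E\phi(U_i)\}\le2\mathrm E\sup_\phi\sum_i\xi_i\phi(U_i)$.
- *Contraction.* If $x$ ranges over a bounded subset of $\mathbb R^n$ and the $\phi_i$ are $L$-Lipschitz with $\phi_i(0)=0$, then $\mathrm E\sup_x\sum_i\xi_i\phi_i(x_i)\le L\,\mathrm E\sup_x\sum_i\xi_ix_i$.
- *Bounded differences.* Let a function $F$ of independent variables change by at most $c_i$ when the $i$th variable is changed, and let $\sum_ic_i^2\le\nu$. Then $\Pr\{F-\mathrm EF>(\nu t/2)^{1/2}\}\le e^{-t}$. For $N$ such functions, $\mathrm E\max_j(F_j-\mathrm EF_j)\le\{(\nu/2)\ln N\}^{1/2}$.

The truncation in the next proof is in the spirit of Lugosi & Mendelson (2021).

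**Lemma 4.** *Let $f:[0,1]\to\mathbb R$ be $L$-Lipschitz with $f(0)=0$, and put*

$$Z(f):=\sup_G\Big\|\sum_i\big[f(U_i^\top GU_i)U_i-\mathrm E\{f(U_1^\top GU_1)U_1\}\big]\Big\|,$$

*where $G$ ranges over the symmetric matrices with eigenvalues in $[0,1]$. Then $\mathrm EZ(f)\le40L(n\kappa)^{1/2}$.*

*Proof.* Take $L=1$, so that $|f|\le1$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Then $\|y\|\le2\max_{v\in\mathcal N}v^\top y$ for all $y$, and symmetrization gives

$$\mathrm EZ(f)\le4\,\mathrm E\max_{v\in\mathcal N}\sup_G\sum_i\xi_i(v^\top U_i)f(U_i^\top GU_i).\tag{12}$$

Put $\tau:=(n\kappa)^{1/2}/d$, and let $[x]_\tau$ be the point of $[-\tau,\tau]$ nearest to $x$. For an $L'$-Lipschitz function $\phi$ with $\phi(0)=0$, symmetrization and contraction give

$$\mathrm E\max_{v\in\mathcal N}\sum_i\phi(v^\top U_i)\le n\max_{v\in\mathcal N}\mathrm E\phi(v^\top U_1)+2L'n^{1/2}.$$

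Apply this to $\phi(x)=|x-[x]_\tau|\le x^2/\tau$ with $L'=1$, and to $\phi(x)=[x]_\tau^2$ with $L'=2\tau$. Write $\sigma^2:=\max_{v\in\mathcal N}\sum_i[v^\top U_i]_\tau^2$. Since $\mathrm E(v^\top U_1)^2\le\kappa/d$, we obtain

$$\mathrm E\max_{v\in\mathcal N}\sum_i\big|v^\top U_i-[v^\top U_i]_\tau\big|\le3(n\kappa)^{1/2},\qquad\mathrm E\sigma^2\le5n\kappa/d.\tag{13}$$

Now condition on the data. For $v\in\mathcal N$ put $a_i:=[v^\top U_i]_\tau$ and $F_v:=\sup_G\sum_i\xi_ia_if(U_i^\top GU_i)$. Apply contraction with $\phi_i(x)=a_if(x/a_i)$, omitting terms with $a_i=0$ and extending $f$ to a 1-Lipschitz function on $\mathbb R$. Since $\|G\|_F\le d^{1/2}$,

$$\mathrm E_\xi F_v\le d^{1/2}\,\mathrm E_\xi\Big\|\sum_i\xi_ia_iU_iU_i^\top\Big\|_F\le d^{1/2}\sigma.$$

Changing $\xi_i$ changes $F_v$ by at most $2|a_i|$. Hence

$$\mathrm E_\xi\max_{v\in\mathcal N}F_v\le d^{1/2}\sigma+(2d\ln5)^{1/2}\sigma\le3d^{1/2}\sigma.$$

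By (13), the right side of (12) is at most $4(3+3\sqrt5)(n\kappa)^{1/2}\le40(n\kappa)^{1/2}$. □

**Main part of the proof of Theorem 1.** For $x\ge0$, the function $f_x(s):=s^2(1+xs)^{-5/2}$ is 2-Lipschitz on $[0,1]$. Taylor's formula gives

$$(1+\delta s)^{-1/2}-1=-\frac{\delta s}2+\frac34\int_0^\delta(\delta-x)f_x(s)\,\mathrm dx.\tag{14}$$

By Assumption 1, $\mathrm E\Delta=nb(V)$ for each non-random $V$. Taking $s=U_i^\top AU_i/\delta$ in (14), we get

$$Z^*:=\sup_{0<\delta(V)\le K}\frac{\|\Delta-nb(V)\|}{\delta(V)}\le\frac12Z(\mathrm{id})+\int_0^KZ(f_x)\,\mathrm dx.$$

Thus $\mathrm EZ^*\lesssim(n\kappa)^{1/2}$ by Lemma 4. Next put

$$\Omega:=\Big|\sum_i(\omega_i-\mathrm E\omega_i)\Big|+\Big\|\sum_i\{\omega_iU_iU_i^\top-\mathrm E(\omega_iU_iU_i^\top)\}\Big\|_F.$$

The definition of $\Gamma$ and a computation of second moments give

$$\Gamma\ge n\gamma(r)-\Omega,\qquad\mathrm E\Omega\le2n^{1/2},\qquad\mathrm E\|S\|\le n^{1/2}.\tag{15}$$

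Since $\|\ell(u)\|\le\delta/2$, changing one observation changes $Z^*+\Omega+\|S\|$ by at most 6. Hence $Z^*+\Omega+\|S\|\lesssim n\varepsilon$ with probability at least $1-e^{-t}$. On this event,

$$\|\Delta\|+\delta\|S\|\lesssim n\{\varepsilon\delta+\|b(V)\|\}$$

for every $V$ with $\delta(V)\le K$. If $C$ is large enough, the condition $C\{\varepsilon+\|b(V)\|\}\le\gamma(r)$ also gives $\Gamma\ge n\gamma(r)/2>0$ and $\|S\|+\|\Delta\|\le c_0\Gamma$. Lemma 3(II) yields (3). □

**Remark.** By (15) and Lemma 3(I), $\|\theta\|=O_P(n^{-1/2})$ whenever Assumption 1 holds and $\gamma(1)$ is bounded away from zero. This remains true when $d$ and the distribution vary with $n$.

From now on $V=W_n$, so that $\delta=\delta_n$, except in the proof of Theorem 6, where $\delta$ is as in Section 4.

### Proof of Theorem 2

(I) If $\gamma(1)=0$, then $|v^\top U_1|=1$ almost surely for some unit vector $v$, contrary to Assumption 3. Apply Theorem 1 with $r=1$ and $b\equiv0$, choosing $K$ and $t$ so that $\limsup_n\Pr(\delta_n>K)+e^{-t}$ is as small as desired.

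(II) Here $\kappa=1$ and $R_1>0$ almost surely. For every unit vector $v$,

$$\mathrm E\Big[\frac{r_n}{R_1+r_n}\{1-(v^\top U_1)^2\}\Big]\ge\frac12\Big(\frac34-\frac1d\Big)\ge\frac18.$$

Thus $\gamma(r_n)\ge1/8$, and the first claim follows as in (I).

For (4), relation (7), Lemma 1(III) and Markov's inequality give

$$\|S\|=\Big\|\sum_i(U_i-u_i)\Big\|\le2\|\theta\|\sum_iR_i^{-1}=\|\theta\|\,O_P(n/r_n).$$

It remains to show that $n^{1/2}/\|S\|=O_P(1)$. It suffices to consider subsequences along which $d$ is constant or tends to infinity. In the first case use the Lindeberg theorem. In the second, $\|S\|^2/n\to1$ in probability, because $\mathrm E\|S\|^2=n$ and $\mathrm{var}(\|S\|^2)=2n(n-1)/d$. □

### Proof of Theorem 3

(I) The matrix $D_1$ is invertible, since $\lambda_{\min}(D_1)\ge\gamma(1)>0$. By the Remark, $\theta=O_P(n^{-1/2})$. As $\|b(W_n)\|\le\delta_n/2$, Theorem 1 with $K=r=1$ gives $w=o_P(1)$.

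For any random $x_n\ge0$ with $x_n=o_P(1)$, we have

$$\frac1n\sum_iR_i^{-1}\min(1,x_n/R_i)=o_P(1).\tag{16}$$

Indeed, the left side increases with $x_n$, and its mean at a fixed value $x$ tends to zero as $x\to0$, by dominated convergence. Lemma 1(III) and (16) imply

$$\sum_i\|U_i-v_i\|=O_P(n\|\eta\|),\qquad\sum_i\big\{\|U_i-v_i-P(Y_i)\eta\|+\|U_i-v_i\|^2\big\}=o_P(n\|\eta\|).\tag{17}$$

The same bounds hold with $(u_i,\theta)$ in place of $(v_i,\eta)$. With (7) and the law of large numbers, they give

$$\theta=D_1^{-1}S/n+o_P(n^{-1/2}).\tag{18}$$

Since $g(v)=H\{v+\ell(v)\}$, relation (7) also implies

$$\sum_i(u_i-v_i)=\Delta+\sum_i\{\ell(v_i)-\ell(U_i)\}.\tag{19}$$

By (17), the left side is $nD_1w+o_P(n^{1/2}+n\|w\|)$. The bound for $Z^*$ gives $\Delta=nb(W_n)+O_P(n^{1/2}\delta_n)$. The last sum is $O_P(n\delta_n\|\eta\|)$ by Lemma 2(II) and (17). Hence

$$D_1w=b(W_n)+o_P(n^{-1/2}+\|w\|).$$

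This shows that $w=O_P(n^{-1/2}+\|b(W_n)\|)$, and the expansion follows. Asymptotic normality follows from (18).

(II) For $\delta\le1/2$, the binomial series gives

$$b(V)=\binom{-1/2}{k}\mathrm E\{(U_1^\top AU_1)^kU_1\}+O(\delta^{k+1}).$$

Together with (I), this proves sufficiency. By polarization, there is a unit vector $v$ with $\mathrm E(v^\top U_1)^{2k+1}\ne0$. For $W_n:=W^{1/2}(I_d+\epsilon_nvv^\top)W^{1/2}$ we have $\delta_n=\epsilon_n$, and $v^\top b(W_n)/\epsilon_n^k$ has a non-zero limit. Part (I) now proves necessity.

(III) Sufficiency is Theorem 2(I). Conversely, taking $\epsilon_n=1/\ln n$ in (II) shows that all odd moments of $U_1$ vanish. A bounded distribution is determined by its moments, so $U_1$ and $-U_1$ have the same law. □

### Proof of Theorem 4

**Lemma 5.** *Under the assumptions of Theorem 4, if $y_n=D_1^{-1}S/n+o_P(n^{-1/2})$, then $\max_iR_i/\|Y_i-y_n\|=O_P(1)$.*

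*Proof.* Fix $L,\epsilon>0$. The vector $y_{ni}:=D_1^{-1}(S-U_i)/n$ is independent of $Y_i$, and $\max_i\|y_n-y_{ni}\|=o_P(n^{-1/2})$. Some coordinate of $n^{1/2}y_{n1}$ has a non-degenerate normal limit, and its distribution function therefore converges uniformly. Hence

$$\limsup_n\,\sup_x\Pr(\|n^{1/2}y_{n1}-x\|\le2\epsilon)\le C'\epsilon.$$

Let $E_n$ be the event that some $i$ satisfies both $R_i\le Ln^{-1/2}$ and $\|Y_i-y_n\|\le\epsilon n^{-1/2}$. A union bound, independence and Assumption 5 give $\limsup_n\Pr(E_n)\le C''L^2\epsilon$. The constants $C'$ and $C''$ do not depend on $L$ or $\epsilon$.

If $E_n$ fails and $\|y_n\|\le Ln^{-1/2}/2$, then every ratio in the statement is at most $\max(2,L/\epsilon)$. Choose first $L$ large and then $\epsilon$ small. □

**Main part of the proof of Theorem 4.** By (18) and Theorem 2(I), Lemma 5 applies to both $\theta$ and $\eta$.

The matrix $\hat B_n$ is unchanged when $W_n$ is rescaled, so we may assume that $W_n\to W$ in probability. Note that $\hat Y_i=W_n^{1/2}W^{-1/2}(Y_i-\eta)$. Fix $\epsilon>0$. Uniformly over the indices with $R_i>\epsilon$, the ratio $\|\hat Y_i-Y_i\|/R_i$ is $o_P(1)$, and hence so are $P(\hat Y_i)-P(Y_i)$ and $U(\hat Y_i)-U_i$. By Lemma 5, the other indices contribute to $\hat D_1$ and $\hat D_2$ at most

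$$O_P(1)\cdot\frac1n\sum_{i:\,R_i\le\epsilon}(1+R_i^{-1}),$$

where the first factor does not depend on $\epsilon$. The mean of the second factor tends to zero with $\epsilon$. The law of large numbers now gives $\hat D_j=D_j+o_P(1)$ for $j=1,2$, and so $\hat B_n=B+o_P(1)$.

To prove (6), we expand both sides of (19). The case $W_n=W$ of the preceding argument gives $n^{-1}\sum_iP(Y_i-\theta)=D_1+o_P(1)$. Apply Lemma 1(III) with $x=Y_i-\theta$ and $y=Y_i-\eta$. By Lemma 5, (16) and (2),

$$\sum_i(u_i-v_i)=nD_1w+o_P(n\|w\|)=nD_1w+o_P(n^{1/2}\delta_n).\tag{20}$$

Put $c_A(u):=(u^\top Au)u$. By symmetry, the expectations subtracted in the definition of $Z(f_x)$ vanish. Thus (14) gives

$$\Big\|\Delta+\frac12\sum_ic_A(U_i)\Big\|\le\delta_n\int_0^{\delta_n}Z(f_x)\,\mathrm dx=o_P(n^{1/2}\delta_n).\tag{21}$$

The last step holds because $\delta_n=o_P(1)$ and $\mathrm E\int_0^\epsilon Z(f_x)\,\mathrm dx\le80\epsilon(n\kappa)^{1/2}$ for every $\epsilon>0$.

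The derivative of $c_A$ is $c_A'(u)=(u^\top Au)I_d+2uu^\top A$, and its second derivative has norm $\lesssim\delta_n$ on the unit ball. Lemma 2(II) and (17) therefore yield

$$\begin{aligned}\sum_i\{\ell(v_i)-\ell(U_i)\}&=\frac12\sum_ic_A'(U_i)P(Y_i)\eta+o_P(n^{1/2}\delta_n)\\&=\frac12M(A)D_1^{-1}S+o_P(n^{1/2}\delta_n).\end{aligned}\tag{22}$$

The second equality uses $n\eta=D_1^{-1}S+o_P(n^{1/2})$ and the law of large numbers. The latter applies to the random matrix $A$ because $c_A'$ is linear in $A$. Substituting (20)–(22) into (19) proves (6). □

### Proof of Theorem 5

By translation equivariance, Theorems 2(I) and 4 and relation (18) apply to each sample. Hence $\hat B=B+o_P(1)$, and the vectors $n_a^{1/2}B^{-1/2}(\hat\eta_a-\mu)$ converge jointly to independent $\mathrm N_d(p_a^{1/2}B^{-1/2}h_a,I_d)$ vectors.

The limit of $T$ is the squared length of the projection of the stacked limit vector onto the subspace $\{(x_1,\dots,x_q):\sum_ap_a^{1/2}x_a=0\}$. This subspace has dimension $(q-1)d$ and contains the mean vector. □

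### Proof of Theorem 6

Here $Y_i=X_i$ and $R_i=1$. The Remark gives $\|\theta\|=O_P(n^{-1/2})$, so we may assume that $\|\theta\|\le1/4$. The first coordinate of the equation $\sum_iu_i=0$ reads

$$\sum_i\frac{a\xi_i-\theta_1}{\|X_i-\theta\|}=0.\tag{23}$$

Since $\big|\|X_i-\theta\|^{-1}-1\big|\le2\|\theta\|$, it follows that $\theta_1=O_P(an^{-1/2})$. Define

$$F(y):=\sum_i\frac{a\xi_i-y_1}{\|X_i-y\|_{W_n}},\qquad f(x):=\frac1{\|x\|_{W_n}}-\frac1{\|x\|}.$$

Take $K=1$. On $1/2\le\|x\|\le3/2$, both $|f|$ and $\|\nabla f\|$ are $\lesssim\delta$. Subtracting (23) from $F(\theta)$, we obtain

$$F(\theta)=\sum_i(a\xi_i-\theta_1)f(X_i-\theta)=a\sum_i\xi_if(X_i)+O_P(a\delta n^{1/2}).$$

With $N_j^+:=\max(N_j,0)$, the definition of $W_n$ gives

$$-\sum_i\xi_if(X_i)=\big[1-\{1+\delta(1-a^2)\}^{-1/2}\big]\sum_{j=2}^dN_j^+\ge\frac\delta8\sum_{j=2}^dN_j^+.$$

Put $m:=n/(d-1)\ge1$. Each $N_j$ is symmetric, with $\mathrm EN_j^2=m$ and $\mathrm EN_j^4\le m+3m^2\le4m^2$. By Hölder's inequality,

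$$\mathrm EN_j^+\ge\frac{(\mathrm EN_j^2)^{3/2}}{2(\mathrm EN_j^4)^{1/2}}\ge\frac{m^{1/2}}4.$$

Changing one observation changes $\sum_jN_j^+$ by at most 2, so

$$\sum_jN_j^+\ge\tfrac14\{n(d-1)\}^{1/2}-O_P(n^{1/2}).$$

As $d\to\infty$, it follows that $|F(\theta)|\ge\delta(n\kappa)^{1/2}/40$ with probability tending to one.

On the ball $\|y\|\le1/2$, the function $F$ has Lipschitz constant $\lesssim n$. If $\eta$ lies in this ball, then $F(\eta)=0$ by (7), and so $\delta(\kappa/n)^{1/2}\lesssim\|w\|$. Otherwise $\|w\|\ge1/4\ge\delta(\kappa/n)^{1/2}/4$. □
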